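# Maximal Halfspace Depth of a Curve and Its Derivatives

Claude

*Autonomous unpublished manuscript*

When curves are augmented with their derivatives, the median of the multivariate functional halfspace depth need not be a curve together with its own derivatives. We study how deep an actual curve can be. For $K$-variate curves on a grid, augmented with their first $r\ge1$ divided differences, we determine all depth profiles over time that can be guaranteed for every distribution. Some curve always has functional depth at least $1/(4Kr+2)$, and no larger constant holds for all sample sizes and grids. For a univariate curve and its slope this is $1/6$, half of the $1/3$ guaranteed for the median. For a fixed smooth univariate process and its slope, under regularity conditions, the loss of depth on an equispaced grid of $T$ points is $(C+o(1))T^{-1/2}$ with an explicit constant $C$.

Keywords: halfspace depth, functional data, derivatives, centerpoint theorem, functional median.

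## 1 Introduction

A depth function orders a set of curves, and its maximizer serves as a robust estimate of the typical curve. Function values alone say little about shape, so curves are often augmented with their derivatives before they are ranked; see Cuevas et al. (2007), Mosler and Polyakova (2012) and Hubert et al. (2015).

The multivariate functional halfspace depth (MFHD) of Claeskens et al. (2012) is designed for such data. It averages the halfspace depth of Tukey (1975) over time, with weights proportional to the volume of a depth region. Its maximizer, the MFHD median, consists of the Tukey medians at the separate time points. In the industrial example of that paper, acceleration signals are augmented with their integrals, and the median is displayed as an acceleration curve and a velocity curve.

Nothing in the construction makes the second curve the integral of the first. Section 3.2 even gives a smooth process whose median has constant position and strictly positive velocity. We call an augmented curve *genuine* if its added components are really derived from the curve itself, and we ask how deep a genuine curve can be.

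Without augmentation, an integrated depth is maximized one time point at a time (Chakraborty and Chaudhuri, 2014; Nagy et al., 2016). The same procedure gives the MFHD median of $K$-variate curves with $r$ derivatives. By the centerpoint theorem of Rado (1946), its depth is at least $1/\{K(r+1)+1\}$. For a genuine curve on a grid of $T$ points, applying that theorem to the whole curve gives $1/(KT+1)$, and we know of no better bound in the literature.

Existing work on centerpoints covers moving points (Agarwal et al., 2005), a projection that may be chosen freely (Blagojević et al., 2016), and several representative points (Pilz and Schnider, 2018). We need a single point that is deep in many prescribed and overlapping marginals.

Our main result is such a theorem, for derivatives computed by divided differences. It describes exactly which depths can be guaranteed simultaneously at all time points. The time shifts of one periodic signal form a least favourable sample for all these guarantees at once. This sample is a periodic variant of the stretched diagonal of Bukh et al. (2010, 2011), from whom we also take the idea of describing a point by the ranks of its coordinates.

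The sharp constant for MFHD, over all sample sizes and grids, turns out to be $1/(4Kr+2)$. If the average over time is replaced by a minimum, as in the location-slope depth of Mosler and Polyakova (2012), the bound $1/(KT+1)$ cannot be improved.

Section 2 states these results and also treats smooth processes, in continuous time and on fine grids. Section 3 contains two examples and Section 4 discusses the scope of the results. The assumptions and proofs are in the Appendix.

## 2 Definition and properties of deepest genuine curves

### 2.1 Notation

The halfspace depth of $z\in\mathbb R^q$ with respect to a random vector $\mathcal Z$ is
$$\mathrm{HD}(z;\mathcal Z)=\inf_{\|\omega\|=1}P(\omega\cdot\mathcal Z\ge\omega\cdot z),$$
and its depth regions are $D_\alpha(\mathcal Z)=\{z:\mathrm{HD}(z;\mathcal Z)\ge\alpha\}$. For $\alpha>0$ they are compact and convex. Halfspace depth is affine invariant and does not decrease when coordinates are dropped. Every distribution on $\mathbb R^q$ has a point of depth at least $1/(q+1)$, called a centerpoint (Rado, 1946; Rousseeuw and Ruts, 1999).

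Throughout, $\mathcal Y$ is a $K$-variate process on a compact interval $U$. A sample is identified with its empirical distribution. The number of derivatives is $r\ge1$, and $m=K(r+1)$ is the dimension of the augmented data.

### 2.2 Continuous time

For a curve $X$ of class $C^r$, write $X^{[r]}=(X,X',\dots,X^{(r)})$. Put
$$H(t,z)=\mathrm{HD}(z;\mathcal Y^{[r]}(t)),\qquad H^*(t)=\max_zH(t,z).$$
Given a weight function $w$, the depth of a continuous $Z:U\to\mathbb R^m$ is
$$\mathrm{MFHD}(Z)=\int_UH(t,Z(t))\,w(t)\,dt .$$
The median $\Theta(t)$ is the maximizer of $H(t,\cdot)$.

**Definition 1.** *The function $Z$ is genuine if $Z=X^{[r]}$ for some curve $X$ of class $C^r$.*

In continuous time the restriction to genuine functions costs no depth, but it may leave the depth without a maximizer.

**Theorem 1.** *Assume (A.1): the depth is continuous, the deepest points are unique and the weight is positive. Then $\sup_X\mathrm{MFHD}(X^{[r]})=\mathrm{MFHD}(\Theta)$. The supremum is attained if and only if $\Theta$ is genuine.*

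This is an elementary instance of the fact that derivatives can be prescribed outside a set of small measure (Alberti, 1991). The approximating curves correct their course during arbitrarily short intervals. On a grid, a correction takes at least one step and therefore has a cost.

### 2.3 Curves observed on a grid

#### 2.3.1 Windows and depth profiles

Let $t_1<\dots<t_T$ with $T\ge r+1$, and put $n=T-r$. Derivatives are replaced by divided differences:
$$X^{[r]}_j=\big(X(t_j),\,X[t_j,t_{j+1}],\,\dots,\,r!\,X[t_j,\dots,t_{j+r}]\big),\qquad j=1,\dots,n.$$
A sequence of $n$ vectors in $\mathbb R^m$ is genuine if it has this form.

**Definition 2.** *The depth profile of a curve $X$ is $d_j(X)=\mathrm{HD}(X_j^{[r]};\mathcal Y_j^{[r]})$, $j=1,\dots,n$. For weights $w_j\ge0$ with sum one, $\mathrm{MFHD}(X)=\sum_jw_jd_j(X)$. A maximizer is called a deepest genuine curve.*

The weights may depend on the distribution. The *volume weights* of Claeskens et al. (2012) are proportional to $c_j\,\mathrm{vol}\,D_\alpha(\mathcal Y_j^{[r]})$, with quadrature constants $c_j>0$ that depend only on the grid. The median maximizes each term separately, so its MFHD is at least $1/(m+1)$.

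A deepest genuine curve always exists. Indeed, halfspace depth is upper semicontinuous, and values that diverge along a maximizing sequence only affect terms that tend to zero.

The vector $X_j^{[r]}$ is an invertible linear function of the *window* $(X(t_j),\dots,X(t_{j+r}))$. Hence $d_j(X)$ is the depth of that window, an observation also used by Nagy et al. (2017). Theorems 2 and 3 use nothing else about the augmentation.

We list the values of a curve in time order as a vector $x\in\mathbb R^p$, where $p=KT$. Window $j$ then consists of the $m$ coordinates from $a_j=K(j-1)+1$ to $b_j=K(j+r)$.

*Remark.* Another cross-sectional estimator would not remove the problem. Let $K=r=1$ and $T\ge3$. Suppose that an affine equivariant, permutation invariant estimator, applied to each window, always returns a genuine sequence. Agreement of neighbouring windows forces it to apply one and the same function to each coordinate separately. Equivariance under shears and scalings makes that function linear, so it is the sample mean. Compare Obenchain (1971).

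#### 2.3.2 Arbitrary distributions

For $u\in[0,1]^p$ define
$$\delta_j(u)=\max\Big[0,\ \min\big\{u_{a_j},\ u_{a_j+1}-u_{a_j},\ \dots,\ u_{b_j}-u_{b_j-1},\ 1-u_{b_j}\big\}\Big].\tag{1}$$
If $u$ increases along window $j$, its entries there cut $[0,1]$ into $m+1$ pieces, and $\delta_j(u)$ is the length of the shortest one. Otherwise $\delta_j(u)=0$.

For $N\ge2$ let $\phi(k)=2^{2^k}$ for $k=1,\dots,N$, and extend $\phi$ to the integers with period $N$. This signal is squared at every step until it is reset. The *sawtooth sample* consists of its $N$ shifts,
$$\big(\phi(\nu+1),\dots,\phi(\nu+p)\big),\qquad\nu=1,\dots,N.$$

**Theorem 2.** *(Simultaneous centerpoints)*

*(i) For every distribution of $\mathcal Y$ and every $u\in[0,1]^p$ there is a curve $X$ with $d_j(X)\ge\delta_j(u)$ for all $j$.*

*(ii) For the sawtooth sample and every curve $X$ there is a $u\in[0,1]^p$ with $d_j(X)\le\delta_j(u)+2/N$ for all $j$.*

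*Consequently, depths $\beta_1,\dots,\beta_n$ can be guaranteed simultaneously for every distribution if and only if some $u$ satisfies $\beta_j\le\delta_j(u)$ for all $j$.*

In particular, for any fixed weights, the infimum over all distributions of the maximal MFHD equals $\max_u\sum_jw_j\delta_j(u)$. The next theorem evaluates the guarantee for three summaries of the profile.

**Theorem 3.** *The first statement in each part holds for every distribution and all weights.*

*(i) (Average depth) Some curve satisfies*
$$\mathrm{MFHD}(X)\ge\frac1{4Kr+2}.$$
*Conversely, let $0<\alpha\le1/(m+1)-(2m-1)/N$. There is a sample of $N$ curves whose volume weights are all equal, and for which every curve satisfies*
$$\mathrm{MFHD}(X)\le\frac{T}{T-r}\cdot\frac1{4Kr+2}+\frac2N.$$

*(ii) (Minimal depth) Some curve has $\min_jd_j(X)\ge1/(KT+1)$. For the sawtooth sample, every curve has $\min_jd_j(X)\le1/(KT+1)+2/N$.*

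*(iii) (Time spent at a given depth) Let $0<\beta\le1/(m+1)$ and $L=\lfloor(1-\beta)/(K\beta)\rfloor$. For some curve, the windows with $d_j(X)\ge\beta$ have total weight at least $1-r/L$. For the sawtooth sample with $N$ large enough in terms of $K$ and $\beta$, every curve has at most $T(1-r/L)$ such windows.*

The sample in (i) is the sawtooth sample, rescaled at each time point. No rescaling is needed on an equispaced grid with equal $c_j$, so the worst case arises from phase variation alone.

For $r=1$, a genuine curve can copy the median on all odd windows or on all even windows. It thus retains at least half of the median's MFHD, and part (i) shows that the factor one half is optimal for every $K$. As $r$ grows, the ratio of $1/(4Kr+2)$ to the median's guarantee $1/(m+1)$ decreases to $1/4$.

The minimal depth is much more sensitive. By part (ii), a single derivative already reduces its guarantee to that of the halfspace depth in $\mathbb R^{KT}$.

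#### 2.3.3 A smooth process on a fine grid

Now take $K=r=1$, fix a smooth process on $[0,1]$, and refine the grid. Write $\Theta=(\theta_0,\theta_1)$ for the continuous-time median. The least depth that is lost by a displacement $e$ in position is
$$f_t(e)=H^*(t)-\max_vH\big(t,\theta_0(t)+e,v\big).\tag{2}$$
Assumption (A.3) says that $f_t$ has a corner at zero, with slope $\kappa_+(t)$ on the right and $-\kappa_-(t)$ on the left. Put $\kappa=\kappa_+\kappa_-/(\kappa_++\kappa_-)$.

**Theorem 4.** *Let $K=r=1$ and assume (A.1)–(A.4). In particular, the paths are twice differentiable, the depth has a corner at its maximum and the grid is equispaced. Let $\Delta_T$ be the MFHD of the median on the grid minus that of a deepest genuine curve. Then*
$$\lim_{T\to\infty}\sqrt T\,\Delta_T=\int_0^1\Big\{2H^*(t)\,\kappa(t)\,\big|\theta_0'(t)-\theta_1(t)\big|\Big\}^{1/2}w(t)\,dt .$$
*If $\Theta$ is not genuine, there is a $c>0$ such that, for all large $T$, every deepest genuine curve has a difference quotient of absolute value at least $c\sqrt T$.*

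The proof approaches the limit with curves that have of the order of $\sqrt T$ teeth. They follow the median slope, drift away from the median position, and jump back in one step.

## 3 Examples

### 3.1 Acceleration and velocity

The industrial example of Claeskens et al. (2012) has $N=224$, $T=120$ and $\alpha=1/4$. Velocities are computed from accelerations by $V_1=0$ and $V_j=V_{j-1}+(A_{j-1}+A_j)/2$.

Put $x_j=V_j+A_j/2$. Then $x_1=A_1/2$, and for $j\ge2$
$$A_j=x_j-x_{j-1},\qquad V_j=(x_{j-1}+x_j)/2 .$$
Thus signals correspond one-to-one to vectors $x$, and $(A_j,V_j)$ is an invertible linear function of $(x_{j-1},x_j)$. The first time point has volume weight zero. This is exactly the setting of Theorem 3 with $K=r=1$.

For any data with this design and well-defined weights, the median has MFHD at least $1/3$ and some genuine signal has MFHD at least $1/6$. There are also data with this design for which every genuine signal has MFHD at most
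$$\frac{120}{119}\cdot\frac16+\frac2{224}<0.177 .$$
For those data, every genuine signal lies at some time point in a closed halfplane that contains at most three of the 224 observations.

These statements concern the design, and we have not reanalysed the actual measurements. For those, the depths reported by Claeskens et al. (2012) place the deepest genuine signal between $0.317$, the best observed curve, and $0.461$, the median.

### 3.2 A stationary oscillation

Let $\mu$ be a smooth periodic function with $\mu'>0$ on more than two thirds of its period. Consider
$$\mathcal Y(t)=\mu(t+\Phi)+\sigma(\xi_1\cos t+\xi_2\sin t),$$
where $\Phi$ is uniform over a period, $\xi_1$ and $\xi_2$ are standard normal, and all three are independent.

The law of $(\mathcal Y(t),\mathcal Y'(t))$ is a Gaussian convolution that does not depend on $t$. By Lemma 4 in the Appendix, Theorems 1 and 4 apply with constant weights. By stationarity, these are also the volume weights when $\alpha<1/3$ and the $c_j$ are equal.

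The median $(\theta_0,\theta_1)$ is constant. For small $\sigma>0$ we have $P(\mathcal Y'(t)\le0)<1/3$. The median has depth at least $1/3$, so $\theta_1>0$. It therefore stands still while its velocity is positive.

It follows that this process has no deepest genuine curve in continuous time. On a grid, $\Delta_T\sim(2H^*\kappa\theta_1/T)^{1/2}$, and the slopes of the deepest genuine curves are unbounded as $T\to\infty$.

## 4 Discussion

The MFHD median of augmented curves is a pointwise summary, and it need not describe a possible motion. For divided differences, Theorems 2 and 3 give the exact worst-case price of insisting on a genuine curve. With an average over time, a positive depth remains available however fine the grid is. With a minimum over time, the guarantee tends to zero.

The sawtooth sample is extremely skewed. For a centrally symmetric process there is no loss at all, since its centre is genuine. Section 3.2 shows that an oscillation which rises slowly and falls quickly already makes the median non-genuine. Maximizing over genuine curves then produces jagged curves, so a practical estimator would need a roughness constraint.

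Our sharpness results do not cover derivative estimates that use more than $r+1$ values, such as central differences or smoothing splines. Theorem 4 is limited to a univariate process with one derivative, at the population level. These extensions, and the efficient computation of a deepest genuine curve, are left open.

## A Appendix

### A.1 Assumptions

**(A.1)** The paths of $\mathcal Y$ are of class $C^r$. The function $H$ is continuous, and $H(t,\cdot)$ has a unique maximizer for each $t$. The weight function $w$ is continuous and positive, with integral one.

The remaining assumptions concern $K=r=1$ and $U=[0,1]$.

**(A.2)** The paths are of class $C^2$ and $E\sup_t|\mathcal Y''(t)|^2<\infty$. The variables $\omega\cdot\mathcal Y^{[1]}(t)$, for $\|\omega\|=1$ and $t\in U$, have densities bounded by a common constant $B$.

**(A.3)** The function $\theta_0$ is of class $C^1$. There are continuous positive functions $\kappa_\pm$ such that, uniformly in $t$,
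$$f_t(e)=\kappa_+(t)\max(e,0)+\kappa_-(t)\max(-e,0)+o(|e|)\qquad\text{as }e\to0 .$$

**(A.4)** The grid is $t_j=(j-1)h$ with $h=1/(T-1)$, and $\max_j|w_j/h-w(t_j)|\to0$.

### A.2 Proofs of Section 2

**Lemma 1.** *Assume (A.1). The sets $\{(t,z):H(t,z)\ge c\}$ with $c>0$ are compact, and $H^*$ and $\Theta$ are continuous. For each $\epsilon>0$ there is an $\eta>0$ such that $H^*(t)-H(t,z)\le\eta$ implies $\|z-\Theta(t)\|\le\epsilon$.*

*Proof.* Compactness follows from the continuity of $H$ and from $H(t,z)\le P(\sup_s\|\mathcal Y^{[r]}(s)\|\ge\|z\|)$. Since $H^*\ge1/(m+1)$, all maximizers lie in one compact set, so $H^*$ is continuous.

Suppose that $t_k\to t$ and $H^*(t_k)-H(t_k,z_k)\to0$. Then $z_k$ is bounded and each of its limit points maximizes $H(t,\cdot)$. Hence $z_k\to\Theta(t)$, which gives both remaining claims. $\square$

The next lemma is the main step towards Theorem 2. It replaces the count of $q+1$ halfspaces in the usual proof of the centerpoint theorem.

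**Lemma 2.** *Let $u\in[0,1]^p$. Let $\ell_0,\dots,\ell_s$ be linear forms on $\mathbb R^p$ such that $\ell_i$ involves only the coordinates of a window $j(i)$ with $\delta_{j(i)}(u)>0$. Suppose that the forms are linearly dependent, while every proper subfamily is independent. Then $\sum_i\delta_{j(i)}(u)\le1$.*

*Proof.* There is a relation $\sum_i\lambda_i\ell_i=0$ with all $\lambda_i\ne0$. Put $a=\min_ia_{j(i)}$ and $b=\max_ib_{j(i)}$.

For each $c$ with $a\le c<b$, some window $j(i)$ contains both $c$ and $c+1$. Otherwise the forms would split into two nonempty groups on disjoint sets of coordinates, and each group would be dependent. By (1), it follows that $0<u_a<\dots<u_b<1$. The gaps
$$g_{a-1}=u_a,\qquad g_c=u_{c+1}-u_c\quad(a\le c<b),\qquad g_b=1-u_b$$
are therefore positive, and their sum is one.

Let $I_i$ be the integer interval $\{a_{j(i)},\dots,b_{j(i)}-1\}$, enlarged by $a-1$ if $a_{j(i)}=a$ and by $b$ if $b_{j(i)}=b$. Then $\delta_{j(i)}(u)\le g_c$ for all $c\in I_i$. It suffices to choose distinct representatives $c(i)\in I_i$.

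By the theorem of Hall (1935), such representatives exist if any $k$ of the sets $I_i$ have a union of size at least $k$. Such a union splits into maximal intervals. It is therefore enough to show, for each integer interval $I$, that $R=\{i:I_i\subset I\}$ satisfies $|R|\le|I|$.

Let $R$ be nonempty, and put $a'=\min_{i\in R}a_{j(i)}$ and $b'=\max_{i\in R}b_{j(i)}$. Then
$$|I|\ge b'-a'+\mathbf 1\{a'=a\}+\mathbf 1\{b'=b\}.$$
The forms indexed by $R$ lie in the space $W$ of forms in the coordinates $a',\dots,b'$, which has dimension $b'-a'+1$. There are three cases.

1. If $a'=a$ and $b'=b$, the whole family lies in $W$ and has rank $s$. Thus $|R|\le s+1\le\dim W+1\le|I|$.
2. If exactly one of these equalities holds, $R$ indexes a proper subfamily, which is independent. Thus $|R|\le\dim W\le|I|$.
3. If $a<a'$ and $b'<b$, again $|R|\le\dim W$, and we must exclude equality.

Suppose that equality holds in the third case, so that the forms indexed by $R$ span $W$. The set $R^-=\{i:a_{j(i)}<a'\}$ is nonempty and disjoint from $R$. All windows have the same length, so those indexed by $R^-$ end before $b'$. In the identity
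$$\sum_{i\in R^-}\lambda_i\ell_i=-\sum_{i\notin R^-}\lambda_i\ell_i$$
the left side involves no coordinate after $b'$, and the right side none before $a'$. Both sides thus lie in $W$, so the forms indexed by $R^-\cup R$ are dependent. This subfamily omits a form whose window ends at $b$, which is a contradiction. $\square$

Given a set of windows, link two of them if they share a time point, and call the connected components *chains*. Different chains cover disjoint intervals of time points. A chain that covers $L'$ time points has at most $L'-r$ members. Any two consecutive coordinates covered by a chain belong to a common member.

**Lemma 3.** *For every $u\in[0,1]^p$, $\sum_{j=1}^n\delta_j(u)\le T/(4Kr+2)$.*

*Proof.* Write $\delta_j=\delta_j(u)$ and $\gamma_j=(4Kr+2)\delta_j-1$. Split the windows with $\delta_j>0$ into chains, and fix one chain, covering $L'$ time points. Let $J$ be the set of its members with $\gamma_j>0$, and put $\Gamma=\sum_{j\in J}\gamma_j$.

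We claim that $\Gamma\le r$. Then $(4Kr+2)\sum\delta_j\le(L'-r)+\Gamma\le L'$ on this chain, and summing over the chains proves the lemma.

Assume that $q=|J|\ge1$. Let $j_-$ and $j_+$ be the first and last members of $J$, and let $j_*$ maximize $\delta_j$ over $J$. The vector $u$ increases along the chain, so the following subintervals of $[0,1]$ have disjoint interiors:

- $[0,u_{a_{j_-}}]$ and $[u_{b_{j_+}},1]$, of lengths at least $\delta_{j_-}$ and $\delta_{j_+}$;
- $[u_{a_{j_*}},u_{b_{j_*}}]$, of length at least $(m-1)\delta_{j_*}$;
- $[u_{a_j},u_{a_j+K}]$ for $j\in J$ with $j<j_*$, and $[u_{b_j-K},u_{b_j}]$ for $j\in J$ with $j>j_*$, each of length at least $K\delta_j$.

Adding their lengths gives
$$K\sum_{j\in J}\delta_j+(Kr-1)\delta_{j_*}+\delta_{j_-}+\delta_{j_+}\le1 .$$
With $Q=(Kr-1)\gamma_{j_*}+\gamma_{j_-}+\gamma_{j_+}$, multiplication by $4Kr+2$ turns this into $Kq+K\Gamma+Q\le3Kr+1$. Suppose that $\Gamma>r$. Then
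$$Kq+Q-(2Kr+1)<0.\tag{3}$$
We have $\gamma_{j_*}\ge\Gamma/q$, and for $q\ge2$ also $(q-2)\gamma_{j_*}+\gamma_{j_-}+\gamma_{j_+}\ge\Gamma$.

If $q\le Kr+1$, these inequalities give $Q\ge(Kr+1)\Gamma/q$; for $q=1$ this holds with equality. The left side of (3) is then at least
$$Kq+\frac{r(Kr+1)}q-(2Kr+1)=\frac{K(q-r)^2-(q-r)}q,$$
which is nonnegative because $q-r$ is an integer.

If $q\ge Kr+2$, put $s=q-2$, so that $s\ge Kr\ge r$. Since $0\le(Kr-1)/s\le1$, we have $Q\ge(Kr-1)\Gamma/s$. The left side of (3) is then at least
$$K(s+2)+\frac{r(Kr-1)}s-(2Kr+1)=\frac{K(s-r)^2+(2K-1)s-r}s\ge0 .$$
Both cases contradict (3). $\square$

**Proof of Theorem 1**

Clearly $\mathrm{MFHD}(X^{[r]})\le\mathrm{MFHD}(\Theta)$. Partition $U$ into intervals with left endpoints $s_k$. On the $k$th interval take the polynomial curve $X_k$ of degree at most $r$ with $X_k^{[r]}(s_k)=\Theta(s_k)$.

Since $\Theta$ is continuous, $X_k^{[r]}-\Theta$ tends to zero uniformly on these intervals as the mesh tends to zero. Smooth cut-off functions join the pieces into one smooth curve, changing them only on a set of arbitrarily small measure. Since $H$ is bounded and continuous, the supremum equals $\mathrm{MFHD}(\Theta)$.

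If $X$ attains it, then $H(t,X^{[r]}(t))=H^*(t)$ for all $t$, by continuity and because $w>0$. Uniqueness gives $X^{[r]}=\Theta$. The converse is immediate. $\square$

**Proof of Theorem 2**

(i) For each $j$ with $\delta_j(u)>0$, consider the closed halfspaces of $\mathbb R^p$ that involve only window $j$ and have probability greater than $1-\delta_j(u)$. Let $\mathcal S$ be the family of all these halfspaces.

A point $x$ common to all of $\mathcal S$ has the required profile. Indeed, suppose that $d_j(x)<\delta_j(u)$. Then some form $\ell$ on window $j$ and some $\epsilon>0$ satisfy $P\{\ell(\mathcal Y)>\ell(x)-\epsilon\}<\delta_j(u)$. The halfspace $\{\ell\le\ell(x)-\epsilon\}$ belongs to $\mathcal S$ and misses $x$.

Finitely many members of $\mathcal S$ bound all the coordinates that occur in $\mathcal S$. By compactness, it suffices to show that every finite subfamily has a common point.

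Suppose not, and let $S_i=\{\ell_i\le c_i\}$, $i=0,\dots,s$, be a minimal subfamily without one. Let $S_i$ come from window $j(i)$. By Farkas' lemma there are $\lambda_i\ge0$ with $\sum\lambda_i\ell_i=0$ and $\sum\lambda_ic_i<0$. Minimality forces all $\lambda_i>0$.

Helly's theorem, applied modulo the common kernel of the forms, shows that their rank is at least $s$. The relation is therefore unique up to a factor, and every proper subfamily is independent. Lemma 2 now gives
$$1=P\Big(\bigcup_iS_i^c\Big)\le\sum_iP(S_i^c)<\sum_i\delta_{j(i)}(u)\le1,$$
a contradiction.

(ii) Given $x$, let $k_i$ be the number of $k\in\{1,\dots,N\}$ with $\phi(k)\le x_i$, and put $u_i=k_i/N$. Fix a window $j$. If $k_i=0$ for one of its coordinates, then $d_j(x)=0$. So assume that $x_i\ge\phi(1)=4$ throughout the window.

The halfspace $\{y_{a_j}\le x_{a_j}\}$ contains $k_{a_j}$ observations, and $\{y_{b_j}\ge x_{b_j}\}$ contains at most $N-k_{b_j}+1$. For $a_j\le i<b_j$ consider the halfspace
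$$\big\{y:\ 2y_i/x_i-y_{i+1}/x_{i+1}\ge1\big\},\tag{4}$$
which contains $x$. Apart from the one observation that is reset at this step, the observed pairs $(y_i,y_{i+1})$ are $(\phi(k),\phi(k)^2)$ with $1\le k<N$.

If $k<k_i$, then $y_i/x_i\le\phi(k)/\phi(k+1)\le1/4$, so the observation is not in (4). If $k>k_{i+1}$, then $\phi(k)>x_{i+1}$. In that case $y_{i+1}/x_{i+1}>\phi(k)>2y_i/x_i$, and again the observation is not in (4).

Thus (4) contains at most $\max(k_{i+1}-k_i,0)+2$ observations. The smallest of these $m+1$ counts gives $d_j(x)\le\delta_j(u)+2/N$.

The last statement of the theorem follows by letting $N\to\infty$, since the $\delta_j$ are continuous on the compact set $[0,1]^p$. $\square$

**Proof of Theorem 3**

*Lower bounds.* Fix an integer $L\ge r+1$. Cut the grid into consecutive blocks of $L$ time points, with possibly shorter blocks at the ends. There are $L$ possible offsets. On each block, let $X$ equal a centerpoint of the joint distribution of its at most $KL$ coordinates. Every window inside a block then has depth at least $1/(KL+1)$.

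A given window lies inside a block for $L-r$ of the offsets. Hence, for some offset, such windows have total weight at least $1-r/L$. For the value of $L$ in (iii) we have $L\ge r+1$ and $1/(KL+1)\ge\beta$, which gives the lower bound there. The choice $L=2r$ gives the bound in (i). A single block of $T$ time points gives the bound in (ii).

*Upper bounds in (ii) and (iii).* Take $u$ from Theorem 2(ii). Suppose that a chain of windows with $\delta_j(u)\ge\beta'>0$ covers $L'$ time points. Its $KL'$ entries of $u$ cut $[0,1]$ into pieces of length at least $\beta'$, so
$$(KL'+1)\beta'\le1.\tag{5}$$
Applying (5) to the chain of all windows proves (ii).

For (iii), take $N$ so large that $\beta'=\beta-2/N>1/(KL+K+1)$. This is possible by the definition of $L$. By (5), each chain of windows with $d_j(X)\ge\beta$ has $L'\le L$. It thus has at most $L'-r\le L'(1-r/L)$ members. Summing over the chains gives the claim.

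*Upper bound in (i).* For equal weights, the bound follows from Theorem 2(ii) and Lemma 3. It remains to make the volume weights well defined and equal.

In each window of the sawtooth sample, all but $m-1$ observations have the form $(y,y^2,y^4,\dots,y^{2^{m-1}})$, with distinct $y>0$. By Descartes' rule of signs, a hyperplane contains at most $m$ of these. It therefore contains at most $2m-1$ observations in all.

Let $z$ be a centerpoint of the window. Every open halfspace with $z$ on its boundary contains at least $N/(m+1)-(2m-1)\ge\alpha N$ observations. If $z_k\to z$ and $\omega_k\to\omega$, the observations in $\{y:\omega\cdot y>\omega\cdot z\}$ eventually lie in $\{y:\omega_k\cdot y\ge\omega_k\cdot z_k\}$. By compactness of the unit sphere, $D_\alpha$ contains a neighbourhood of $z$ and so has positive volume.

Now multiply all values at time $t_k$ by $s_k>0$. This does not change the set of attainable depth profiles. The unnormalized weight of window $j$ becomes $C_j(s_j\cdots s_{j+r})^K$ for a constant $C_j>0$. Set $s_1=\dots=s_r=1$, and choose $s_{r+1},\dots,s_T$ successively to make all these numbers equal to one. $\square$

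**Proof of Theorem 4**

Put $\rho(t)=\theta_0'(t)-\theta_1(t)$. For a curve $x$ define
$$e_j=x_j-\theta_0(t_j),\qquad v_j=(x_{j+1}-x_j)/h,\qquad\Lambda_j=H^*(t_j)-H(t_j,x_j,v_j).$$
Then $\Lambda_j\ge f_{t_j}(e_j)\ge0$. Uniformly in $j$ and $x$,
$$e_{j+1}-e_j=h\{v_j-\theta_1(t_j)-\rho(t_j)+o(1)\}.\tag{6}$$

*Reduction to a local problem.* Let $S=\sup_t|\mathcal Y''(t)|$. We have $\|\mathcal Y_j^{[1]}-\mathcal Y^{[1]}(t_j)\|\le hS$. For every $\epsilon>0$, the halfplane probabilities of these two vectors thus differ by at most $B\epsilon+h^2ES^2/\epsilon^2$. Taking $\epsilon=h^{2/3}$ gives
$$\Delta_T=\inf_x\sum_jw_j\Lambda_j+O(h^{2/3}).$$

Fix $t^*\in[0,1]$, and write $H^*,\kappa_\pm,\kappa,\rho$ for the values at $t^*$. For an interval $I$ of positive length, let $\Lambda(I)$ be the infimum over $x$ of the average of $\Lambda_j$ over $t_j\in I$. Let $o_*(1)$ denote a term that vanishes when first $h\to0$ and then $\sup_{t\in I}|t-t^*|\to0$. We show that
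$$\Lambda(I)=\sqrt h\,\big\{(2H^*\kappa|\rho|)^{1/2}+o_*(1)\big\}.\tag{7}$$

This suffices for the limit. By compactness, $[0,1]$ can be partitioned into finitely many short intervals on which the error in (7) is as small as desired. Curves chosen separately on these intervals can be concatenated at a cost $O(h)$, since only the last step in each interval changes. By (A.4), the resulting sum is a Riemann sum for the stated integral.

Replacing $\mathcal Y$ by $-\mathcal Y$ if necessary, we assume that $\rho\ge0$. Put $\bar f(e)=\kappa_+\max(e,0)+\kappa_-\max(-e,0)$.

*Upper bound in (7).* Fix $\tau>0$, and cut the grid points in $I$ into blocks of $\lfloor\tau/\sqrt h\rfloor$ points. Start each block at $e=\rho\tau\sqrt h\,\kappa/\kappa_+$. Within the block, continue with a slope $v_j$ that maximizes $H(t_j,x_j,\cdot)$, so that $\Lambda_j=f_{t_j}(e_j)$.

As long as $|e_j|\le(2\rho+1)\tau\sqrt h$, Lemma 1 gives $v_j-\theta_1(t_j)=o(1)$. Then (6) gives $e_{j+1}-e_j=-h\{\rho+o_*(1)\}$. By induction, the bound on $|e_j|$ holds throughout the block.

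Since $\kappa/\kappa_++\kappa/\kappa_-=1$, the displacement decreases linearly to $-\rho\tau\sqrt h\,\kappa/\kappa_-$, up to an error $\sqrt h\,o_*(1)$. The average of $\bar f$ over this range is $\kappa\rho\tau\sqrt h/2$. The jump to the next block has $\Lambda_j\le H^*(t_j)$, and an incomplete last block is negligible. By (A.3),
$$\Lambda(I)\le\sqrt h\,\{\kappa\rho\tau/2+H^*/\tau+o_*(1)\}.$$
The infimum of $\kappa\rho\tau/2+H^*/\tau$ over $\tau>0$ is $(2H^*\kappa\rho)^{1/2}$.

*Lower bound in (7).* We may assume that $\rho>0$. Fix $\epsilon\in(0,1)$ and define
$$\lambda=(1-\epsilon)^2(2H^*\kappa\rho h)^{1/2},\qquad g=\max\{\lambda-(1-\epsilon)\bar f,\,0\},\qquad\psi(e)=\frac1{(1-\epsilon)\rho h}\int_e^\infty g(s)\,ds .$$
The integral of $g$ over the line is $\lambda^2/\{2(1-\epsilon)\kappa\}$. Hence $\psi$ is nonincreasing, with range $[0,(1-\epsilon)^2H^*]$ and Lipschitz constant $O(h^{-1/2})$.

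We claim that, for $I$ close to $t^*$ and $h$ small, every curve satisfies
$$\Lambda_j\ge\lambda-\{\psi(e_{j+1})-\psi(e_j)\}-O(h)\qquad(t_j\in I),\tag{8}$$
with an error term that does not depend on $j$ or on the curve.

By Lemma 1 and (A.3), choose $\eta>0$ such that, for $t_j$ near $t^*$, the inequality $\Lambda_j\le\eta$ implies
$$|v_j-\theta_1(t_j)|\le\epsilon\rho/2\qquad\text{and}\qquad f_{t_j}(e_j)\ge(1-\epsilon)\bar f(e_j).$$
We distinguish three cases.

1. If $\Lambda_j\le\eta$, then (6) gives $e_j-e_{j+1}\ge(1-\epsilon)\rho h$. The Lipschitz constant of $g$ does not depend on $h$, so $\psi(e_{j+1})-\psi(e_j)\ge g(e_j)-O(h)\ge\lambda-\Lambda_j-O(h)$.
2. If $\eta<\Lambda_j\le(1-\epsilon)H^*$, then $H(t_j,x_j,v_j)\ge\epsilon H^*/2$, so $v_j$ is bounded by Lemma 1. Thus $e_{j+1}-e_j=O(h)$. The right side of (8) is $O(\sqrt h)$, which is less than $\eta$.
3. If $\Lambda_j>(1-\epsilon)H^*$, then for small $h$ it exceeds $\lambda+(1-\epsilon)^2H^*$, which bounds the right side of (8).

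This proves (8). When we average it over $I$, the terms in $\psi$ telescope and leave $\Lambda(I)\ge\lambda-O(h)$. Since $\epsilon$ is arbitrary, (7) follows.

*Large slopes.* Suppose that $\Theta$ is not genuine. Choose $t^*$ with $\rho\ne0$, say $\rho>0$, and take $I$ and $\eta$ as above with $\epsilon=1/2$. A deepest genuine curve has $\sum_jw_j\Lambda_j=O(\sqrt h)$, and hence $\sum_j\Lambda_j=O(h^{-1/2})$.

The first and last thirds of $I$ therefore each contain a grid point with $\Lambda_j=O(\sqrt h)$. At both points $e_j=o(1)$, by Lemma 1. Between them, all but $O(h^{-1/2})$ steps fall under case 1. Together these steps lower $e$ by at least $\rho|I|/6-o(1)$.

One of the remaining steps must then raise $e$ by at least a constant times $\sqrt h$. By (6), its slope is at least a constant times $h^{-1/2}$. $\square$

### A.3 Proofs of Section 3

**Lemma 4.** *Let $K=r=1$. Suppose that the law of $\mathcal Z=\mathcal Y^{[1]}(t)$ does not depend on $t$. Suppose also that, for unit vectors $\omega$, the variable $\omega\cdot\mathcal Z$ has a density $\pi(\omega,s)$ that is bounded, positive and jointly continuous. Then $H$ is continuous, the deepest point is unique, and (A.3) holds.*

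*Proof.* We drop $t$ from the notation. The bound on the densities makes $H$ Lipschitz. Let $\Theta$ be a deepest point. Let $M$ be the set of unit vectors that minimize the continuous function $G(\omega)=P(\omega\cdot\mathcal Z\ge\omega\cdot\Theta)$. Uniformly in $\omega$,
$$P\{\omega\cdot\mathcal Z\ge\omega\cdot(\Theta+z)\}=G(\omega)-\pi(\omega,\omega\cdot\Theta)\,\omega\cdot z+o(\|z\|).$$
The minimizers of the left side approach $M$ as $z\to0$. Therefore
$$H^*-H(\Theta+z)=k(z)+o(\|z\|),\qquad k(z)=\max_{\omega\in M}\pi(\omega,\omega\cdot\Theta)\,\omega\cdot z.\tag{9}$$
Since $\Theta$ is deepest, $k\ge0$. So the origin lies in the convex hull of $M$.

Suppose that $k(z)=0$ for some $z\ne0$. Then $M$ lies in a closed half circle, and it must contain both endpoints. Two opposite halfplanes then each have probability $H^*$, so $H^*=1/2$. This makes $G$ constant and $M$ the whole circle, a contradiction.

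Hence $k(z)\ge c\|z\|$ for some $c>0$, and $\Theta$ is a strict local maximizer. The set of deepest points is convex, so $\Theta$ is unique.

By Lemma 1 and (9), a maximizing $v$ in (2) satisfies $v-\theta_1=O(|e|)$ as $e\to0$. Thus (A.3) holds with $\kappa_\pm=\min_vk(\pm1,v)>0$ and with $\theta_0$ constant. $\square$
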